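\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\hE}{\widehat{\mathcal E}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Sharp Threshold for Repairing Graphical Sure Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graphical sure screening (GRASS) estimates a Gaussian graphical model by thresholding correlations, so it loses every edge whose endpoints are nearly uncorrelated. We ask whether the lost edges can be located from the GRASS output alone. For correlation matrices with bounded condition number, degree less than $d$ and edge strength at least $\theta$, the answer changes abruptly at a threshold of order $\theta/\sqrt d$. Below this level, the endpoints of every true edge are within $O(\log(2/\theta))$ steps in the thresholded graph. This gives sure screening with no assumption on marginal correlations, and with neighborhood sizes that do not depend on the dimension $p$. Above this level, for any $\eta>0$, there are models with exactly the same thresholded correlation matrix whose edges together cover $p^{2-\eta}$ pairs. This happens even when the condition number is arbitrarily close to one. A second sharp threshold, of order $\theta/d$, decides whether the thresholded matrix determines the graph.
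\end{abstract}

\section{Introduction}

Let $X\sim N_p(0,\Sigma)$, where $\Sigma=(\sigma_{ab})$ is a correlation matrix with inverse $\Theta$. The conditional dependence graph of $X$ has edge set $\cE=\{(a,b):a<b,\ \Theta_{ab}\ne0\}$. It is usually estimated by penalized regression or likelihood \citep{mb,fht}, which is expensive when $p$ is very large.

Building on \citet{fanlv}, \citet{lsw} proposed a cheap alternative, GRASS, which keeps the pairs whose sample correlation exceeds a threshold in absolute value. They proved that it has the \emph{sure screening property}: with high probability no edge is lost. Their proof assumes that $|\sigma_{ab}|$ is large on every edge. This can fail, since the direct effect of an edge may be cancelled by indirect effects. \citet{xss} extended the method to transelliptical models and showed that the assumption is necessary for it, up to a constant. They also record a result that derives the assumption from a lower bound on $|\Theta_{ab}|$, but it requires the condition number of $\Sigma$ to tend to one at a polynomial rate in the sample size.

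Existing remedies for cancellation go back to the data. Some compute partial correlations or regressions \citep{hjy,kkmm}. In linear regression, \citet{jzz} and \citet{he} use the thresholded correlation graph of the predictors to decide which variables to fit jointly. Little seems to be known about what the thresholded matrix itself reveals. The closest result that we know concerns exact zeros: \citet{bkkr} show that $\Sigma$ is block diagonal along the connected components of the common support of $\Sigma$ and $\Theta$. This does not locate a lost edge within a component.

In this paper we ask: \emph{how low must the threshold be for the edges lost by GRASS to be located from its output alone?} Suppose that the spectrum of $\Sigma$ lies in a fixed interval $[m,M]$, and that each row of $\Theta$ has at most $d$ non-zero entries, each of modulus at least $\theta$. Call a pair a \emph{candidate} if it is an edge of some such model with the given thresholded matrix. We find three regimes for the threshold $\gamma$.

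\begin{center}
\begin{tabular}{ll}
\hline
Threshold & Candidates, in the worst case\\
\hline
$\gamma\le c\,\theta/d$ & exactly the true edges\\
$C\theta/d\le\gamma\le c\,\theta/\sqrt d$ & more than the true edges; the number per node is bounded in $p$\\
$\gamma\ge C\theta/\sqrt d$ & at least $p^{2-\eta}$ pairs\\
\hline
\end{tabular}
\end{center}

Here $\eta>0$ and $0<m<1<M$ are arbitrary, and $c,C$ depend only on them. Our main result is the transition at $\theta/\sqrt d$. Below it, GRASS is repaired by a short breadth-first search. Above it, no post-processing can substantially reduce the number of pairs without risking the loss of an edge. In particular, when $d$ is large, a threshold that is a small multiple of the signal strength $\theta$ is already too high.

Section~\ref{sec:method} defines the procedure, and Section~\ref{sec:theory} gives both sides of the main transition. Section~\ref{sec:precision} treats exact recovery and estimators of $\Theta$. An example is in Section~\ref{sec:example}, and a discussion in Section~\ref{sec:disc}.

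\section{Enlarged Graphical Sure Screening}\label{sec:method}

Let $\mathbf X_1,\dots,\mathbf X_p$ be the columns of a data matrix with $n$ independent rows distributed as $X$, and let $\hat\sigma_{ab}=\mathbf X_a^T\mathbf X_b/n$. The GRASS estimate and its population version are
\[
\hE_\gamma=\{(a,b):a<b,\ |\hat\sigma_{ab}|>\gamma\},\qquad
\cE_\gamma=\{(a,b):a<b,\ |\sigma_{ab}|>\gamma\}.
\]
For an integer $r$, we define the \emph{enlarged} estimate
\begin{equation}\label{eq:enlarged}
\hE^{(r)}_\gamma=\{(a,b):a<b,\ a\text{ and }b\text{ are joined in }\hE_\gamma\text{ by a path of length at most }r\},
\end{equation}
and write $\hE^{(r)}_{a,\gamma}$ for the neighborhood of $a$ in it. It is computed from $\hE_\gamma$ by one breadth-first search per node, with no further use of the data.

\section{Theoretical Properties}\label{sec:theory}

All proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean and spectral norms. Our first assumption concerns the spectrum.

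\begin{assumption}\label{a1}
The eigenvalues of $\Sigma$ lie in $[m,M]$, where $0<m<1<M$.
\end{assumption}

The second replaces the marginal condition of \citet{lsw} by a condition on $\Theta$.

\begin{assumption}\label{a2}
Each row of $\Theta$ has at most $d$ non-zero entries, and $|\Theta_{ab}|\ge\theta$ for all $(a,b)\in\cE$, where $0<\theta\le1$.
\end{assumption}

Since $\Theta_{aa}\ge1$, the lower bound holds whenever the non-zero partial correlations have modulus at least $\theta$. The rows of $\Theta$ have Euclidean norm at most $1/m$. Hence one may always take $d\le(m\theta)^{-2}$, and
\begin{equation}\label{eq:Lambda}
\Lambda:=\max_a\sum_b|\Theta_{ab}|\le\sqrt d/m .
\end{equation}
Let $\cU$ be the class of $p\times p$ correlation matrices that satisfy both assumptions.

Our first result shows that every lost edge is bypassed by a short path.

\begin{theorem}\label{thm1}
Let $\Sigma\in\cU$ and $0\le2\gamma\Lambda/\theta\le\rho<m$, and put
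\[
q=\frac{\sqrt{M+\rho}-\sqrt{m-\rho}}{\sqrt{M+\rho}+\sqrt{m-\rho}} .
\]
For every $(a,b)\in\cE$, there is a path from $a$ to $b$ in $\cE_\gamma$ that visits only $a$ and true neighbors of $a$, and whose length $s$ satisfies
\[
|\Theta_{ab}|\le 2q^s/(m-\rho).
\]
\end{theorem}

The last step of the proof is the polynomial approximation argument of \citet{dms} for inverses of band matrices. Combining that argument with a norm bound on the discarded entries would require $\gamma$ of order $\theta/d$. We gain a factor $\sqrt d$ by showing that the discarded entries act on a column of $\Theta$ like a small \emph{diagonal} perturbation.

Theorem~\ref{thm1} leads to sure screening with control of the size.

\begin{theorem}\label{thm2}
Let $\Sigma\in\cU$ and $0<\gamma\le m\theta/(6\Lambda)$; for instance, $\gamma=m^2\theta/(6\sqrt d)$. Let
\[
r=\min\Big\{d-1,\ \Big\lfloor\tfrac12\sqrt{1+2M/m}\,\log\frac4{m\theta}\Big\rfloor\Big\}.
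\]
With probability at least $1-2p^2\exp(-n\gamma^2/32)$,
\[
\cE\subseteq\hE^{(r)}_\gamma\qquad\text{and}\qquad\max_a|\hE^{(r)}_{a,\gamma}|\le(4M/\gamma^2)^r .
\]
\end{theorem}

Consider the scaling of \citet{lsw}, in which the signal is $\theta\asymp n^{-\kappa}$ and $\log p\asymp n^\xi$, and fix $m$ and $M$. If $d=O(n^\zeta)$, sure screening holds for $\xi<1-2\kappa-\zeta$, with neighborhoods of size $\exp\{O(\log^2n)\}=p^{o(1)}$. With no assumption on the degree, it holds for $\xi<1-4\kappa$. If $\Lambda$ is bounded, we obtain their whole range $\xi<1-2\kappa$. If $d$ is bounded, the size is also polynomial in $n$.

Could a cleverer rule work at a higher threshold? To be generous, we give the rule the exact values of the retained population correlations. Let $\cT_\gamma(\Sigma)$ be $\Sigma$ with its off-diagonal entries of modulus at most $\gamma$ set to zero, and define the set of candidates
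\[
\cC_\gamma(\Sigma)=\bigcup\{\cE(\Sigma'):\ \Sigma'\in\cU,\ \cT_\gamma(\Sigma')=\cT_\gamma(\Sigma)\}.
\]
A function of $\cT_\gamma(\Sigma)$ that never loses an edge on $\cU$ must return all of $\cC_\gamma(\Sigma)$. This set increases with $\gamma$. For $\gamma\le\gamma_*:=m^2\theta/(4\sqrt d)$, Theorem~\ref{thm1} and the bound $\sum_b\sigma_{ab}^2\le M$ show that each node lies in at most $(M/\gamma_*^2)^r$ candidates, whatever $p$ is. Our main result is that a constant multiple of $\gamma_*$ is too high.

\begin{theorem}\label{thm3}
For all $0<m<1<M$ and $\eta>0$, there is a constant $C\ge1$ with the following property. If $C\le d\le(m\theta)^{-2}$ and $p\ge d^{\,C}$, then there is a $\Sigma\in\cU$ such that
\[
|\cC_\gamma(\Sigma)|\ge p^{2-\eta}\qquad\text{for all }\gamma\ge C\theta/\sqrt d .
\]
\end{theorem}

This failure is invisible to the usual Frobenius-norm analysis \citep[as in][]{rblz}. Indeed, suppose that $\cT_\gamma(\Sigma)=\cT_\gamma(\Sigma')$, and let $\Delta=\Theta-\Theta'$. Then
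\[
m^2\|\Delta\|_F^2\le\operatorname{tr}(\Delta\Sigma'\Delta\Sigma)=\operatorname{tr}\{\Delta(\Sigma'-\Sigma)\}\le2\gamma\sqrt{2|\cE\cup\cE'|}\,\|\Delta\|_F ,
\]
so $|\cE\triangle\cE'|\le\{2\gamma/(m^2\theta)\}^2|\cE\cup\cE'|$. At $\gamma=C\theta/\sqrt d$, any two compatible graphs therefore share all but a fraction $O(1/d)$ of their edges. Each has fewer than $pd$ edges, and yet their union can be almost quadratic in $p$.

The same construction gives a statement about the sample estimate.

\begin{corollary}\label{cor}
Let $C$ be as in Theorem~\ref{thm3} and fix $d\ge C^2$. Suppose that, as $n\to\infty$, we have $p\to\infty$, $2C\theta_n/\sqrt d\le\gamma_n\to0$ and $\log p=o(n\gamma_n^2)$. Let $\psi_n$ be any map from edge sets to edge sets with
$\inf_{\Sigma\in\cU}P\{\cE\subseteq\psi_n(\hE_{\gamma_n})\}\ge1/2$. Then
\[
\sup_{\Sigma\in\cU}P\{|\psi_n(\hE_{\gamma_n})|\ge p^{2-\eta}\}\to1 .
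\]
\end{corollary}

\section{Connection with Precision Matrix Estimation}\label{sec:precision}

Some fast estimators of $\Theta$ see the data only through a thresholded covariance matrix. Examples are the elementary estimators of \citet{ylr} and the closed-form approximation to the graphical lasso of \citet{fs}. For them, the relevant question is whether $\cT_\gamma(\Sigma)$ determines the graph. This requires a lower threshold than screening does.

\begin{theorem}\label{thm4}
Let $0<m<1<M$.
\begin{enumerate}
\item[(a)] If $\gamma<m^2\theta/(2d)$, then $\cC_\gamma(\Sigma)=\cE(\Sigma)$ for every $\Sigma\in\cU$.
\item[(b)] There is a constant $C=C(m,M)$ such that, if $C\le d\le(m\theta)^{-2}$ and $p\ge d$, then two matrices in $\cU$ have different edge sets and the same image under $\cT_\gamma$ for all $\gamma\ge C\theta/d$.
\end{enumerate}
\end{theorem}

Part (a) is the standard perturbation bound that underlies the analysis of CLIME \citep{cll}. Part (b) shows that its order cannot be improved by any method.

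Since $\cT_\gamma(\Sigma)$ is entrywise within $\gamma$ of $\Sigma$, Theorems~\ref{thm3} and~\ref{thm4}(b) also limit every procedure that is required to work for all inputs within that distance of $\Sigma$. The proof of Theorem~\ref{thm2} uses only such an entrywise bound. Thus the entrywise accuracy needed for dimension-free screening is of order $\theta/\sqrt d$, while that needed for selection is of order $\theta/d$. If the degree is unrestricted, these orders are $\theta^2$ and $\theta^3$.

\section{An Example}\label{sec:example}

The logarithmic radius cannot be avoided. Fix $q\in(0,1)$, and let $\Sigma$ be tridiagonal with off-diagonal entries $q/(1+q^2)$. Assumption~\ref{a1} holds with $m=(1-q)^2/(1+q^2)$ and $M=(1+q)^2/(1+q^2)$, so $q$ is the rate in Theorem~\ref{thm1} at $\rho=0$. The cofactor formula gives, for $a\le b$,
\[
|\Theta_{ab}|=q^{b-a}\,\frac{(1+q^2)(1-q^{2a})(1-q^{2(p+1-b)})}{(1-q^2)(1-q^{2p+2})}\ge(1-q^4)q^{p-1}=:\theta .
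\]
The true graph is complete, while $\cE_\gamma$ is at most a path, however small $\gamma$ is. Reaching the edge $(1,p)$ takes $p-1=\log(1/\theta)/\log(1/q)+O(1)$ steps. This matches Theorem~\ref{thm1} as $\rho\to0$, including the leading constant.

\section{Discussion}\label{sec:disc}

A lower bound on marginal correlations is necessary for plain thresholding to retain every edge. We have shown that it is not necessary for screening from the thresholded graph, and that the price of removing it is a factor of order $\sqrt d$ in the threshold. In exchange we use a lower bound on the spectrum, which \citet{lsw} do not need.

Our lower bounds describe the information that survives thresholding. They are not minimax bounds for procedures with access to all the data, which can be statistically more efficient \citep[see][]{rszz}. We have not optimized the constants. We also do not know whether, in the middle regime, the bound $\exp\{O(\log^2(2/\theta))\}$ on the number of candidates per node can be replaced by a polynomial in $1/\theta$.

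\appendix
\section{Appendix}

\noindent\textbf{Proof of Theorem~\ref{thm1}}

\begin{proof}
Let $\beta=\Theta e_a$ and let $V$ be its support. All non-zero entries of $\beta$, including $\beta_a\ge1$, have modulus at least $\theta$. Partition $V$ into non-empty layers $V_0=\{a\},V_1,\dots,V_h$ by distance from $a$ in the subgraph of $\cE_\gamma$ induced by $V$. If some nodes are unreachable, put them in a further layer $V_\infty$.

Let $\beta^{(i)}$ be the restriction of $\beta$ to $V_i$, and put $x_i=\|\beta^{(i)}\|>0$ and $u_i=\beta^{(i)}/x_i$. The $u_i$ are orthonormal, so the matrix $F=(u_i^T\Sigma u_j)$ has spectrum in $[m,M]$. From $\Sigma\beta=e_a$ and $u_0=e_a$ we get $Fx=e_0$.

Let $E$ retain the entries $F_{ij}$ for which $i,j$ are finite with $|i-j|\ge2$, or exactly one of $i,j$ is $\infty$, and let its other entries be zero. All correlations between two such layers have modulus at most $\gamma$, so $|E_{ij}|\le\gamma\|u_i\|_1\|u_j\|_1$. Moreover $\|\beta^{(i)}\|_1\le x_i^2/\theta$, that is, $\|u_i\|_1\le x_i/\theta$. Hence
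\begin{equation}\label{eq:schur}
\sum_j|E_{ij}|x_j\le\frac{\gamma x_i}\theta\sum_j\|\beta^{(j)}\|_1\le\frac{\gamma\Lambda}\theta x_i\le\frac\rho2x_i .
\end{equation}
Thus $\diag(x)^{-1}E\diag(x)$ has absolute row sums at most $\rho/2$. As $E$ is symmetric, $\|E\|\le\rho/2$. Let $D$ be diagonal with $D_{ii}=(Ex)_i/x_i$. Then $Dx=Ex$, and $\|D\|\le\rho/2$ by \eqref{eq:schur}. Consequently
\[
J=F-E+D
\]
is symmetric, has spectrum in $[m-\rho,M+\rho]$, and satisfies $Jx=e_0$.

If the layer $V_\infty$ were present, its equation would read $J_{\infty\infty}x_\infty=0$, which is impossible. So all of $V$ is reachable, and $J$ is tridiagonal.

Let $b\in V_s$. A rescaled Chebyshev polynomial $P$ of degree $s$ satisfies $P(0)=1$ and $|P|\le2q^s$ on $[m-\rho,M+\rho]$. Write $P(z)=1-zQ(z)$. Since $Q$ has degree $s-1$, we have $Q(J)_{s0}=0$. Therefore
\[
|\Theta_{ab}|\le x_s=(J^{-1})_{s0}=\{J^{-1}P(J)\}_{s0}\le2q^s/(m-\rho).\qedhere
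\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm2}}

\begin{proof}
As in \citet{lsw}, polarization gives
\[
\hat\sigma_{ab}-\sigma_{ab}=\tfrac12(1+\sigma_{ab})(Y/n-1)-\tfrac12(1-\sigma_{ab})(Y'/n-1),
\]
where $Y,Y'\sim\chi^2_n$. For $0<x<1$ we have $P(|Y/n-1|\ge x)\le2e^{-nx^2/8}$ \citep[Example 2.11]{wain}. A union bound yields
\begin{equation}\label{eq:conc}
P\Big(\max_{a<b}|\hat\sigma_{ab}-\sigma_{ab}|\le\gamma/2\Big)\ge1-2p^2e^{-n\gamma^2/32}.
\end{equation}
On this event, $\cE_{3\gamma/2}\subseteq\hE_\gamma\subseteq\cE_{\gamma/2}$.

Apply Theorem~\ref{thm1} at threshold $3\gamma/2$ with $\rho=m/2$. Then $\log(1/q)\ge2/\sqrt{1+2M/m}$. Each edge is bypassed by a path of length $s\le d-1$ with $\theta\le4q^s/m$, and so $s\le r$.

Finally, $\sum_b\sigma_{ab}^2=(\Sigma^2)_{aa}\le M$. Hence every closed neighborhood in $\cE_{\gamma/2}$ has at most $4M/\gamma^2$ nodes, and every ball of radius $r$ has at most $(4M/\gamma^2)^r$.
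\end{proof}

The lower bounds need three lemmas. From now on, fix $\delta\in(0,1/8]$ such that
\[
(1-4\delta)/(1+4\delta)\ge\max(m,1/M).
\]
We may always increase the dimension by adding independent standard normal variables.

\begin{lemma}\label{lem:std}
Let $\{\Theta^g\}$ be symmetric matrices with $\|\Theta^g-I\|\le4\delta$ and at most $d$ non-zero entries per row, all of modulus at least $2\theta$. Suppose that $\cT_\gamma\{(\Theta^g)^{-1}\}$ does not depend on $g$. Then the associated correlation matrices lie in $\cU$, have the same edge sets as the $\Theta^g$, and have a common image under $\cT_{2\gamma}$.
\end{lemma}

\begin{proof}
The variances do not depend on $g$. They and the eigenvalues of the covariance matrix lie in $[(1+4\delta)^{-1},(1-4\delta)^{-1}]\subseteq[2/3,2]$. So the correlation matrix has spectrum in $[m,M]$. Standardizing multiplies covariances by factors in $[1/2,3/2]$, and precision entries by factors in $[2/3,2]$.
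\end{proof}

The next lemma strengthens edges that are too weak, without affecting what thresholding can distinguish. It uses the familiar fact that a common child makes two independent variables conditionally dependent.

\begin{lemma}\label{lem:repair}
Let $\{\Theta^g\}$ be symmetric $p_0\times p_0$ matrices with unit diagonal, $\|\Theta^g-I\|\le4\delta$, and at most $d_0$ non-zero entries per row, such that $\cT_\gamma\{(\Theta^g)^{-1}\}$ does not depend on $g$. Let $\cM$ be a graph, not depending on $g$, with degrees at most $t$, where $t\ge1$ and $4\theta t\le\delta^2$. Suppose that $|\Theta^g_{ab}|\le4\theta$ on $\cM$, and that all other non-zero entries have modulus at least $4\theta$. Then there is a family of order at most $(2+t/2)p_0$ that satisfies the hypotheses of Lemma~\ref{lem:std} with $d=2d_0+3t$. Its $g$th graph contains the graph of $\Theta^g$, on a fixed set of $p_0$ nodes.
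\end{lemma}

\begin{proof}
Let $X$ have precision $\Theta^g$. Take standard normal variables $Z_a$, for $a\le p_0$, and $\xi_e$, for $e\in\cM$, independent of each other and of $X$. For $e=\{a,b\}$, put $Y_e=\sqrt{8\theta}(Z_a+Z_b)+\xi_e$. If $\Xi$ is the unsigned node--edge incidence matrix of $\cM$, then $(Z,Y)$ has precision
\[
\begin{pmatrix}I+8\theta\,\Xi\Xi^T&-\sqrt{8\theta}\,\Xi\\-\sqrt{8\theta}\,\Xi^T&I\end{pmatrix}.
\]
Since $\|\Xi\|^2\le2t$, this is within $16\theta t+4\sqrt{\theta t}\le4\delta$ of $I$.

The new variables are $X_a^\pm=(X_a\pm Z_a)/\sqrt2$ and the $Y_e$. This change of variables is orthogonal, so the norm bound is preserved. The off-diagonal precision entries that can be non-zero are:
\begin{itemize}
\item between $X_a^\pm$ and $X_b^\pm$ with $a\ne b$: $(\Theta^g_{ab}\pm8\theta)/2$ if $\{a,b\}\in\cM$, and $\Theta^g_{ab}/2$ otherwise;
\item between $X_a^+$ and $X_a^-$: $-4\theta\deg_{\cM}(a)$;
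\item between $X_a^\pm$ and $Y_e$ with $a\in e$: $\mp2\sqrt\theta$.
\end{itemize}
Each is zero or has modulus at least $2\theta$, and each row has at most $2d_0+3t$ non-zero entries. Every edge of $\Theta^g$ survives among the $X_a^+$.

The covariance of $X_a^\pm$ and $X_b^\pm$ is $\operatorname{Cov}(X_a,X_b)/2$ for $a\ne b$, and that of $X_a^+$ and $X_a^-$ is $\{\operatorname{Var}(X_a)-1\}/2$. The remaining off-diagonal covariances are $0$, $\pm2\sqrt\theta$ or $8\theta$. These last values and all the variances do not depend on $g$. Hence the image under $\cT_\gamma$ does not depend on $g$.
\end{proof}

We also use the expanders of Margulis and of \citet{gg}.

\begin{lemma}[{\citealp[Theorem 8.2]{hlw}}]\label{lem:exp}
For every perfect square $t$, there is a symmetric $t\times t$ matrix of non-negative integers, with row sums $8$, whose eigenvalues on the orthogonal complement of the constant vector have modulus at most $5\sqrt2$.
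\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm3}}

\begin{proof}
The model has two sides, $A$ and $B$, and all correlations between the sides will be $O(\theta/\sqrt d)$. An edge between the sides can be hidden by a second, stronger edge (Step 1). The stronger edge can be diluted among many new edges, which are hidden in the same way (Step 2). Along this recursion, Hadamard transforms convert the \emph{location} of the first edge into the \emph{signs} of very weak edges at fixed locations (Step 3). Lemma~\ref{lem:repair} then absorbs the weak edges. Constants in $O(\cdot)$ depend only on $m,M,\eta$.

\medskip\noindent\emph{Step 0: parameters.}
Fix $k\ge1$ with $2/(2k+1)\le\eta/2$, and let $\ell=k+4$. Let $T$ be the tridiagonal matrix indexed by $0,\dots,\ell$ with diagonal entries $1$ and off-diagonal entries $-\delta$. By the Neumann series, $R=T^{-1}$ has positive entries. Put $\Gamma=(R_{00}/R_{0\ell})^2$. Since $R_{00}=R_{\ell\ell}$, we have $\Gamma\ge1$.

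Choose an integer $i_0$ with $(5\sqrt2/8)^{i_0}\le1/(10\Gamma)$, and put $\alpha=8^{-i_0}$ and $\varepsilon=4\theta/\alpha$. Let $t$ be the largest power of $4$ not exceeding $m\alpha\delta^2\sqrt d/4$. Then $t\asymp\sqrt d$. If $C$ is large and $C\le d\le(m\theta)^{-2}$, then
\begin{equation}\label{eq:par}
\varepsilon t\le\delta^2,\qquad7t^2\le d,\qquad t\ge\max\{10\Gamma/\alpha,\ 2(\ell+1)\}.
\end{equation}
Let $W$ be $\alpha$ times the $i_0$th power of the matrix in Lemma~\ref{lem:exp}. Its non-zero entries are at least $\alpha$, and
\[
W=U\diag(1,\lambda_1,\dots,\lambda_{t-1})U^T,\qquad|\lambda_i|\le1/(10\Gamma),
\]
where $U$ is orthogonal with first column $t^{-1/2}\mathbf 1$. In particular, $W_{xx}\le1/t+1/(10\Gamma)\le1/(5\Gamma)$.

\medskip\noindent\emph{Step 1: hiding one edge.}
For $u\in[\varepsilon/2,3\varepsilon/2]$, consider variables $(A_0,\dots,A_\ell,B_0,\dots,B_\ell)$ with precision
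\[
G(u)=\begin{pmatrix}T&D_u\\D_u&T\end{pmatrix},\qquad D_u=u\,(e_0e_0^T-\Gamma e_\ell e_\ell^T).
\]
By \eqref{eq:par}, $\|G(u)-I\|\le2\delta+\Gamma u\le4\delta$. The blocks of $G(u)^{-1}$ are $\{(T+D_u)^{-1}\pm(T-D_u)^{-1}\}/2$. So the diagonal blocks are $R+O(\varepsilon^2)$, and the off-diagonal block is $V(u)=-RD_uR+O(\varepsilon^2)$. The choice of $\Gamma$ gives $(RD_uR)_{00}=0$. Hence
\begin{equation}\label{eq:V}
\|V(u)\|=O(\varepsilon),\qquad V(u)_{00}=O(\varepsilon^2).
\end{equation}

\medskip\noindent\emph{Step 2: the base model.}
Let $L\ge1$, and consider words $w$ of length $|w|\le L$ over $\{1,\dots,t-1\}$. For words of length less than $L$, define
\[
u_\emptyset=\varepsilon,\qquad u_{wi}=\varepsilon-(\Gamma u_w+\varepsilon)\lambda_i .
\]
By induction $u_w\in[\varepsilon/2,3\varepsilon/2]$, because $\Gamma u_w+\varepsilon\le5\Gamma\varepsilon/2$. To each such word attach variables $(A_{w,j},B_{w,j})_{0\le j\le\ell}$ with precision $G(u_w)$. To each word of length $L$ attach only two independent pairs $(A_{w,0},A_{w,1})$ and $(B_{w,0},B_{w,1})$, each with precision $\left(\begin{smallmatrix}1&-\delta\\-\delta&1\end{smallmatrix}\right)$. Variables attached to different words are independent.

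For every $w$ with $|w|<L$ and each $j\in\{0,1\}$, replace the vector
\begin{equation}\label{eq:junction}
(A_{w,\ell-j},\,A_{w1,j},\dots,A_{w(t-1),j})^T
\end{equation}
by its image under $U$, and do the same on side $B$. Call the new variables the \emph{ports} of $w$ when $j=0$, and the \emph{relays} of $w$ when $j=1$. We also count $A_{\emptyset,0}$ and $B_{\emptyset,0}$ as ports (the \emph{root ports}), and $A_{\emptyset,1}$ and $B_{\emptyset,1}$ as relays. The remaining variables, with $2\le j\le\ell-2$, are \emph{interior}.

Let $\bar\Theta$ and $\bar\Sigma$ be the precision and covariance of the resulting model. Each vector \eqref{eq:junction} has an identity precision block, so $\bar\Theta$ has unit diagonal. Also $\|\bar\Theta-I\|\le4\delta$.

Between the two sides, $\bar\Theta$ links only ports. The root ports are linked by $\varepsilon$. For $|w|<L-1$, the block between the ports of $w$ on the two sides is
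\begin{equation}\label{eq:strong}
U\diag(-\Gamma u_w,u_{w1},\dots,u_{w(t-1)})U^T=\varepsilon I-(\Gamma u_w+\varepsilon)W .
\end{equation}
Its diagonal entries are at least $\varepsilon/2\ge4\theta$, and its other non-zero entries have modulus at least $\varepsilon\alpha=4\theta$. For $|w|=L-1$, the block is
\begin{equation}\label{eq:weak}
-\Gamma u_w\mathbf 1\mathbf 1^T/t ,
\end{equation}
whose entries have modulus at most $4\theta$ by \eqref{eq:par}.

\medskip\noindent\emph{Step 3: the family.}
Give each base variable $v$ a height $h(v)\in\{0,\dots,kL\}$, as follows. The root ports and relays have height $0$. The interior variables $A_{w,j}$ and $B_{w,j}$ have height $k|w|+j-2$. The ports and relays of $w$ have height $k(|w|+1)$.

Let $\mathbb F$ be the vector space over $\mathbb F_2$ with $t^2$ elements, and let $H=\big(t^{-1}(-1)^{y\cdot z}\big)_{y,z\in\mathbb F}$ be the Walsh--Hadamard matrix, so that $H=H^T=H^{-1}$. For $f\in\mathbb F$, let $S_f=S_f^T$ be the permutation matrix of translation by $f$. Then $HS_fH$ is diagonal with entries $\pm1$. For a base variable $v$ and for $g\in\mathbb F^{kL}$, define the following matrices, each with $kL+2$ tensor factors:
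\[
Q_v=H^{\otimes h(v)}\otimes I^{\otimes(kL-h(v))}\otimes Q_v',\qquad
S_g=S_{g_1}\otimes\dots\otimes S_{g_{kL}}\otimes I\otimes I .
\]
Here $Q'_v=I\otimes I$ for ports, $Q'_v=H\otimes I$ for the other variables of side $A$, and $Q'_v=I\otimes H$ for the other variables of side $B$.

Take independent copies of the base model, indexed by $z\in\mathbb F^{kL+2}$. Multiply the vector of copies of $v$ by $Q_v$ if $v$ is on side $A$, and by $Q_vS_g$ if it is on side $B$. The precision $\Theta^g$ and covariance $\Sigma^g$ of the result have $(v,v')$ blocks $\bar\Theta_{vv'}\Omega_{vv'}$ and $\bar\Sigma_{vv'}\Omega_{vv'}$, where
\[
\Omega_{vv'}=\begin{cases}Q_vQ_{v'}&\text{if $v,v'$ are on the same side,}\\
Q_vS_gQ_{v'}&\text{if they are on opposite sides.}\end{cases}
\]
So $\Theta^g$ has unit diagonal and $\|\Theta^g-I\|\le4\delta$. Within a side, neither matrix depends on $g$.

\medskip\noindent\emph{Step 4: covariances between the sides.}
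Let $v,v'$ be on opposite sides. Then $\Omega_{vv'}$ is a tensor product of orthogonal matrices, and $|\bar\Sigma_{vv'}|=O(\varepsilon)$ by \eqref{eq:V}.

Unless $v$ and $v'$ are ports of equal height, $Q_v$ and $Q_{v'}$ differ in some factor. The corresponding factor of $\Omega_{vv'}$ has entries $\pm1/t$. So all entries of the covariance block are $O(\varepsilon/t)$.

Now let $v,v'$ be ports of equal height. For the root ports, $\bar\Sigma_{vv'}=O(\varepsilon^2)$ by \eqref{eq:V}. Ports of distinct words of the same length are independent. For ports of the same word $w$, $\bar\Sigma_{vv'}$ is an entry of
\[
U\diag\{V(u_w)_{\ell\ell},\,V(u_{w1})_{00},\dots,V(u_{w(t-1)})_{00}\}U^T,
\]
where the last $t-1$ diagonal entries are read as zero if $|w|=L-1$. The first column of $U$ is $t^{-1/2}\mathbf 1$, so \eqref{eq:V} bounds this entry by $O(\varepsilon/t+\varepsilon^2)$.

Since $\varepsilon\le1/t$, all covariances between the sides have modulus at most some $\gamma_0=O(\varepsilon/t)=O(\theta/\sqrt d)$, uniformly in $g$ and $L$. Thus $\cT_{\gamma_0}(\Sigma^g)$ does not depend on $g$.

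\medskip\noindent\emph{Step 5: precision entries.}
The non-zero off-diagonal entries of $\bar\Theta$ are of three types.
\begin{enumerate}
\item[(i)] A port and its matching relay, or two consecutive interior variables. The entry is $-\delta$; for ports and relays this follows from $U(-\delta I)U^T=-\delta I$. The matrices $Q_v$ and $Q_{v'}$ differ in exactly one factor. So the block of $\Theta^g$ has $t^2$ non-zero entries per row, of modulus $\delta/t\ge4\theta$. Each variable is in at most two such pairs.
\item[(ii)] A relay and an interior variable with $j\in\{2,\ell-2\}$. These have the same side and height, so $\Omega_{vv'}=I$. Each variable is in at most $t$ such pairs.
\item[(iii)] Two ports on opposite sides, of equal height. Each factor of $\Omega_{vv'}$ has the form $HS_fH$, $S_f$ or $I$, so $\Omega_{vv'}$ is a signed permutation matrix. Each port is in at most $t$ such pairs. The non-zero entries have modulus at least $4\theta$, except in the blocks \eqref{eq:weak}. Those blocks have height $kL$, where $\Omega_{vv'}$ is \emph{diagonal} for every $g$.
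\end{enumerate}
Let $\cM$ consist of the positions of the non-zero entries of type (ii) with modulus less than $4\theta$, and the positions of the non-zero entries that arise from \eqref{eq:weak}. This graph does not depend on $g$. Its degrees are at most $t$, because ports do not occur in type (ii). Each row of $\Theta^g$ has at most $1+2t^2+t\le3t^2$ non-zero entries.

By \eqref{eq:par}, we have $4\theta t\le\delta^2$ and $6t^2+3t\le d$. Lemmas~\ref{lem:repair} and~\ref{lem:std} therefore give a family of correlation matrices that satisfy Assumptions~\ref{a1} and~\ref{a2} and have a common image under $\cT_{2\gamma_0}$. They then have a common image at every higher threshold. We take $C$ large enough that $2\gamma_0\le C\theta/\sqrt d$.

\medskip\noindent\emph{Step 6: counting.}
The block of $\Theta^g$ between the root ports is $\varepsilon S_g$. As $g$ varies, its support covers all pairs $(z,z')$ that agree in the last two coordinates. So the union of the edge sets has at least $t^{4kL}$ elements.

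There are $\sum_{i\le L}(t-1)^i\le t^L$ words. The final number of variables is therefore at most
\[
2(\ell+1)t^L\cdot t^{2kL+4}\cdot(2+t/2)\le t^{(2k+1)L+6}.
\]
Choose the largest $L$ for which the right side is at most $p$, and add independent variables to reach dimension $p$. If $p\ge d^{\,C}$ with $C$ large, then $L\ge1$ and
\[
t^{4kL}\ge\big(p\,t^{-(2k+7)}\big)^{4k/(2k+1)}\ge p^{2-\eta/2}\,d^{-(2k+7)}\ge p^{2-\eta}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor}}

\begin{proof}
Use the preceding family with $\theta'=\gamma_n\sqrt d/(2C)\ge\theta_n$ in place of $\theta$. For large $n$ it exists and lies in $\cU$. As $d$ is fixed, so are $t$ and $U$. We claim that, for large $n$, no correlation has modulus in $(\gamma_n/2,2\gamma_n)$.

The correlations that arise from Step 4 have modulus at most $C\theta'/\sqrt d=\gamma_n/2$. The non-zero correlations that involve a variable $Y_e$ of Lemma~\ref{lem:repair} have modulus at least $4\theta'\ge2\gamma_n$. The rest come from entries of $\Sigma^g$ within a side. By Step 1, these entries are within $O(\varepsilon^2)=o(\gamma_n)$ of the values obtained by setting every $u_w=0$. Those values lie in a finite set that does not depend on $n$, since base variables whose heights differ by more than $k$ are independent. So the resulting correlations are either $o(\gamma_n)$ or bounded away from zero, uniformly. This proves the claim.

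By \eqref{eq:conc}, $\hE_{\gamma_n}$ equals the common graph $\cE_{\gamma_n}$ with probability tending to one, uniformly over the family. For large $n$, the set $\psi_n(\cE_{\gamma_n})$ must then contain every edge set in the family, and so it has at least $p^{2-\eta}$ elements.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm4}}

\begin{proof}
(a) If $\cT_\gamma(\Sigma)=\cT_\gamma(\Sigma')$, the entries of $\Sigma'-\Sigma$ have modulus at most $2\gamma$. By \eqref{eq:Lambda}, the entries of $\Theta-\Theta'=\Theta(\Sigma'-\Sigma)\Theta'$ have modulus at most $2\gamma d/m^2<\theta$. So the supports agree.

(b) Let $N=4^j$ be the largest power of $4$ not exceeding $m^2\delta^4d/16$. For large $C$ we have $j\ge2$, $2N+2\le d$ and $\delta^2/(2\sqrt N)\ge2\theta$. The matrix $K=(\mathbf 1\mathbf 1^T/2-I_4)^{\otimes j}$ is symmetric and orthogonal, with entries $\pm N^{-1/2}$. With $\chi=(1,1,-1,-1)^T$, it fixes the orthonormal vectors
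\[
u=N^{-1/2}\mathbf 1,\qquad v=N^{-1/2}\,\chi\otimes\chi\otimes\mathbf 1 .
\]
Define
\[
\Psi=\delta\begin{pmatrix}I-K\\u^T\\u^T\end{pmatrix},\qquad
\Theta^0=\begin{pmatrix}I+\Psi^T\Psi&-\Psi^T\\-\Psi&I\end{pmatrix}.
\]
Then $\Psi^T\Psi=2\delta^2(I-K+uu^T)$. So $\|\Theta^0-I\|\le4\delta^2+2\delta\le3\delta$, and every entry in the first $N$ rows of $\Theta^0$ has modulus at least $\delta^2/\sqrt N$. The leading $N\times N$ block of $\Sigma^0=(\Theta^0)^{-1}$ is the identity.

Extend $u$ and $v$ by zeros, and put
\[
\Sigma^1=\Sigma^0+s(uu^T-vv^T),\qquad s=4\theta/\delta^2 .
\]
This changes only off-diagonal entries of the leading block, from $0$ to values of modulus at most $2s/N=O(\theta/d)$. So $\cT_{2s/N}(\Sigma^0)=\cT_{2s/N}(\Sigma^1)$.

We have $\Theta^0v=v$ and $\Theta^0u=\tilde u$, where $\tilde u$ consists of $N$ entries $(1+2\delta^2)N^{-1/2}$, then $N$ zeros, then two entries $-\delta$. Since $u^T\Theta^0v=0$, the Woodbury identity gives
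\[
\Theta^1=(\Sigma^1)^{-1}=\Theta^0-\frac{s}{1+s(1+2\delta^2)}\,\tilde u\tilde u^T+\frac s{1-s}\,vv^T .
\]
As $\theta\le1/(m\sqrt d)$, we can make $s$ as small as we wish by increasing $C$. Then $\|\Theta^1-I\|\le4\delta$. The entries in the first $N$ rows change by $O(s/\sqrt N)$, so they keep modulus at least $\delta^2/(2\sqrt N)\ge2\theta$. Outside the first $N$ rows and columns, the only off-diagonal change is between the last two nodes. There the entry changes from zero to a value of modulus at least $s\delta^2/2=2\theta$. Lemma~\ref{lem:std} completes the proof.
\end{proof}

\end{document}
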